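# SHARP THRESHOLDS FOR THE ARMIJO RULE IN NEWTON'S METHOD FOR STRONGLY MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract** Newton's method for strongly monotone variational inequalities is globalized by a line search on the regularized gap function. Existing proofs of its fast convergence supplement or alter the Armijo rule. We ask for which sufficient decrease parameters $\sigma$ and backtracking factors $\beta$ the Armijo rule alone is enough. The mapping is assumed to be continuously differentiable with a positive definite Jacobian of modulus $\mu$, and the regularization matrix to have norm less than $2\mu$. We prove that the method converges R-superlinearly for all such problems, on all closed convex sets, if and only if $\sigma\le(1-\beta)/(2-\beta)$. Above this bound, there are problems on which it converges only linearly from almost every starting point. The result follows from two sharp thresholds, explicit in a condition number: one for eventual acceptance of the unit step, and one for multistep superlinear convergence. The same thresholds hold for general superlinearly convergent directions in the minimization of strongly convex functions with Lipschitz gradient.

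**Keywords:** Nonlinear programming, variational inequality, Newton's method, regularized gap function, Armijo rule, Maratos effect

## 1. Introduction

Let $S\subset\Re^n$ be a nonempty closed convex set, and let $F:\Re^n\to\Re^n$ be continuously differentiable with Jacobian $F'$. We consider the variational inequality that asks for $x^*\in S$ satisfying

$$\langle F(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in S. \tag{1.1}$$

The Newton point of $x\in S$ is the solution $N(x)\in S$ of

$$\langle F(x)+F'(x)(N(x)-x),\,y-N(x)\rangle\ge0\quad\text{for all }y\in S. \tag{1.2}$$

For strongly monotone $F$, Taji, Fukushima and Ibaraki [10] obtained global convergence by searching along $N(x)-x$ on Fukushima's regularized gap function [4]. Their method takes the unit step whenever it reduces the gap function by a fixed factor, and uses the Armijo rule otherwise. They proved quadratic convergence for polyhedral $S$ under strict complementarity. Taji [9] removed these two assumptions, and also gave a single acceptance test that involves the modulus of strong monotonicity. He noted [9, Remark 3.2] that the Armijo rule itself had not been shown to accept the unit step.

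The difficulty is that the gap function need not be twice differentiable. For minimization with a semismooth gradient, Facchinei [3] extended the classical result that any Armijo parameter $\sigma<1/2$ eventually admits the unit step. Without directional differentiability of the gradient, the results we know require a much smaller $\sigma$. Consider a function that is locally $\mu$-strongly convex with an $L$-Lipschitz, semismooth\* gradient. For their generalized Newton directions, Mordukhovich and Sarabi [7] obtain acceptance when $\sigma<\mu/(4L)$, and Khanh, Mordukhovich, Phat and Tran [5] when $\sigma<\mu/(2L)$. Another approach is to redesign the line search, as Lee and Wright [6] do for convex regularized optimization. These analyses aim at acceptance of all unit steps, so the backtracking factor $\beta$ plays no role in the above conditions.

In this paper, we ask which pairs $(\sigma,\beta)$ make the plain Armijo rule superlinearly convergent on every closed convex set. Under Assumption 2.1 below, which is essentially the setting of [9, 10], R-superlinear convergence is guaranteed exactly when

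$$\sigma\le\frac{1-\beta}{2-\beta}. \tag{1.3}$$

Thus the limit is $1/3$ for step halving and $1/11$ for $\beta=0.9$. More precisely, we attach a condition number $\kappa\ge1$ to the problem and put

$$\sigma_1=\frac1{1+\kappa},\qquad \sigma_2=\frac12\left(1-\frac{\beta}{2-\beta}\cdot\frac{\kappa-1}{\kappa+1}\right). \tag{1.4}$$

We prove the following.

- If $\sigma<\sigma_1$, the unit step is eventually always accepted.
- If $\sigma_1<\sigma<\sigma_2$, the unit step may be rejected infinitely often. However, the number of consecutive rejections is eventually bounded, and the convergence is multistep superlinear.
- If $\sigma_2<\sigma\le1/2$, there is a planar problem with condition number $\kappa$ on which the convergence is linear with ratio $1-\beta$ from almost every starting point.

The failures come from the geometry of $S$. If the projection onto $S$ is directionally differentiable, as it is for semialgebraic $S$, every $\sigma<1/2$ eventually gives unit steps. Our proofs also apply to minimization along superlinearly convergent directions, with $\kappa=\sqrt{L/\mu}$. There they replace the bound $\mu/(2L)$ by $1/(1+\sqrt{L/\mu})$, and they give R-superlinear convergence under (1.3) whatever $L/\mu$ is.

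We write $\|\cdot\|$ for the Euclidean norm and the associated matrix norm. If $G$ is symmetric positive definite, then $\|x\|_G=\langle x,Gx\rangle^{1/2}$, and $\mathrm{Proj}_{S,G}$ is the projection onto $S$ in this norm. A sequence converges *R-superlinearly* if $\|x^k-x^*\|^{1/k}\to0$, and we count finite termination as such. "Almost every" refers to Lebesgue measure.

## 2. Preliminaries

In this section, we state the algorithm, define the condition number, and compare the gap function with that of the linearized problem. The following is assumed throughout.

**Assumption 2.1** There is $\mu>0$ such that $\langle F'(x)v,v\rangle\ge\mu\|v\|^2$ for all $x\in S$ and $v\in\Re^n$. The matrix $G$ is symmetric positive definite, and $\|G\|<2\mu$.

Then (1.1) and (1.2) have unique solutions. The regularized gap function is

$$f(x)=\max_{y\in S}\Big\{\langle F(x),x-y\rangle-\tfrac12\|x-y\|_G^2\Big\}, \tag{2.1}$$

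and the maximizer is $H(x)=\mathrm{Proj}_{S,G}(x-G^{-1}F(x))$. By [4], $H(x^*)=x^*$, $f(x^*)=0$, and $f$ is continuously differentiable with

$$\nabla f(x)=F(x)-(F'(x)^T-G)(H(x)-x). \tag{2.2}$$

Taking $y=x^*$ in (2.1) gives the bound [10, Proposition 3.4]

$$f(x)\ge\big(\mu-\tfrac12\|G\|\big)\|x-x^*\|^2\quad\text{for all }x\in S. \tag{2.3}$$

The algorithm we study is that of [10] with the additional acceptance test deleted.

**ANEW**

**Step 0** Fix $\beta,\sigma\in(0,1)$ and $x^0\in S$, and put $k:=0$.

**Step 1** Compute $d^k:=N(x^k)-x^k$. Stop if $d^k=0$.

**Step 2** Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ satisfying

$$\Delta_k(\alpha):=f(x^k)-f(x^k+\alpha d^k)+\sigma\alpha\langle\nabla f(x^k),d^k\rangle\ge0. \tag{2.4}$$

**Step 3** Put $x^{k+1}:=x^k+\alpha_kd^k$, increase $k$ by one, and go to Step 1.

We call the index $k$ *damped* if $\alpha_k<1$.

**Definition 2.1** Put $q=F(x^*)$, $J=F'(x^*)$ and $A=J+J^T-G$. The matrix $A$ is positive definite, and the *condition number* of the problem is

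$$\kappa=\max_{v\ne0}\frac{\|Jv\|_{G^{-1}}}{\|v\|_A}.$$

The identity

$$\|Jv\|_{G^{-1}}^2=\|v\|_A^2+\|(G-J)v\|_{G^{-1}}^2 \tag{2.5}$$

shows that $\kappa\ge1$, with equality exactly when $G=J$. For $G=\mu I$ we have $\kappa\le\|J\|/\mu$. We also use the function

$$\Sigma(\alpha,\kappa)=\frac{1+(1-\alpha)\kappa}{(2-\alpha)(1+\kappa)}=\frac12\left(1-\frac{\alpha}{2-\alpha}\cdot\frac{\kappa-1}{\kappa+1}\right),\qquad 0<\alpha\le1,\ \kappa\ge1.$$

It is nonincreasing in each variable, and $\sigma_1=\Sigma(1,\kappa)\le\sigma_2=\Sigma(\beta,\kappa)\le1/2$.

Let $\bar f$ be the regularized gap function of $\bar F(x)=q+J(x-x^*)$. Since $x^*$ also solves the variational inequality for $\bar F$, we have $\bar f(x^*)=0$ and $\nabla\bar f(x^*)=q$.

**Lemma 2.1** *The gradient of $\bar f$ is Lipschitz continuous, and for all $x,y\in\Re^n$,*

$$\tfrac12\|y-x\|_A^2\le\bar f(y)-\bar f(x)-\langle\nabla\bar f(x),y-x\rangle\le\tfrac{\kappa^2}2\|y-x\|_A^2. \tag{2.6}$$

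**Proof.** Expanding the square in the definition of $\bar f$ gives

$$\bar f(x^*+e)=\langle q,e\rangle+\tfrac12\|e\|_A^2+\psi((G-J)e), \tag{2.7}$$

where $\psi(u)=\max_{y\in S-x^*}\{\langle u-q,y\rangle-\frac12\|y\|_G^2\}$. The function $\psi$ is convex, and

$$\nabla\psi(u)=\mathrm{Proj}_{S,G}(x^*-G^{-1}q+G^{-1}u)-x^*. \tag{2.8}$$

As the projection is nonexpansive, $\|\nabla\psi(u')-\nabla\psi(u)\|_G\le\|u'-u\|_{G^{-1}}$. Hence

$$0\le\psi(u')-\psi(u)-\langle\nabla\psi(u),u'-u\rangle\le\tfrac12\|u'-u\|_{G^{-1}}^2.$$

The lemma now follows from (2.5) and (2.7). □

**Lemma 2.2** *For $x\in S$, put $w=N(x)-x^*$ and $r=F(x^*)-F(x)-F'(x)(x^*-x)$. Then*

$$\|w\|\le\|r\|/\mu,\qquad 0\le\langle q,w\rangle\le\|r\|^2/\mu. \tag{2.9}$$

*Moreover, as $x\to x^*$,*

$$\nabla f(x)-\nabla\bar f(x)=o(\|x-x^*\|),\qquad f(x)-\bar f(x)=o(\|x-x^*\|^2). \tag{2.10}$$

**Proof.** We have $F(x)+F'(x)(N(x)-x)=q-r+F'(x)w$. Taking $y=x^*$ in (1.2) therefore gives $\langle q,w\rangle+\mu\|w\|^2\le\langle r,w\rangle$. Since $\langle q,w\rangle\ge0$ by (1.1), we obtain (2.9).

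Let $\bar H$ be the analogue of $H$ for $\bar F$. Both $F(x)-\bar F(x)$ and $H(x)-\bar H(x)$ are $o(\|x-x^*\|)$. Also, $H(x)-x=O(\|x-x^*\|)$ and $F'(x)\to J$. Thus (2.2) gives the first estimate in (2.10), and integration from $x^*$ to $x$ gives the second. □

Note that $r=o(\|x-x^*\|)$, and that $r=O(\|x-x^*\|^2)$ if $F'$ is Lipschitz continuous near $x^*$.

Global convergence follows as in [10]. We include the short argument.

**Proposition 2.1** *ANEW is well defined. It either stops at $x^*$ or generates a sequence converging to $x^*$.*

**Proof.** For $x\in S$, let $f_x$ be the regularized gap function of $y\mapsto F(x)+F'(x)(y-x)$. Formula (2.7), with $x,F(x),F'(x)$ in place of $x^*,q,J$, shows that $f_x$ is convex. It has the same value and gradient as $f$ at $x$, and it vanishes at $N(x)$. Hence

$$\langle\nabla f(x),N(x)-x\rangle\le-f(x).$$

By (2.3) and (2.9), $d^k=0$ exactly when $x^k=x^*$. Otherwise $d^k$ is a descent direction, and Step 2 terminates.

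The sequences $\{x^k\}$ and $\{d^k\}$ are bounded by (2.3) and (2.9). Suppose that $f(x^k)\ge\varepsilon>0$ for all $k$. Uniform continuity of $\nabla f$ on bounded sets gives $\bar\alpha\in(0,1)$ such that (2.4) holds for all $k$ and all $\alpha\in(0,\bar\alpha]$. Every iteration then reduces $f$ by at least $\sigma\beta\bar\alpha\varepsilon$, which is impossible. Thus $f(x^k)\to0$, and (2.3) completes the proof. □

## 3. Main Results

In this section, $\{x^k\}$ is an infinite sequence generated by ANEW, and $o(1)$ refers to $k\to\infty$. Put $e^k=x^k-x^*\neq0$ and $w^k=N(x^k)-x^*$. By (2.9),

$$w^k=o(\|e^k\|),\qquad 0\le\langle q,w^k\rangle=o(\|e^k\|^2). \tag{3.1}$$

We describe the line search by the functions and numbers

$$h_k(t)=\frac{\bar f(x^*+te^k)}{\|e^k\|_A^2}\quad(0\le t\le1),\qquad V_k=h_k(1),\quad W_k=h_k'(1),\quad c_k=h_k'(0).$$

Here $h_k(0)=0$ and $c_k=\langle q,e^k\rangle/\|e^k\|_A^2\ge0$. By Lemma 2.1, $h=h_k$ satisfies

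$$\tfrac12(t-s)^2\le h(t)-h(s)-h'(s)(t-s)\le\tfrac{\kappa^2}2(t-s)^2\quad\text{for all }s,t. \tag{3.2}$$

In particular, $h_k$ is convex and increasing, and

$$V_k\ge c_k+\tfrac12,\qquad \tfrac12\le W_k-V_k\le\tfrac{\kappa^2}2,\qquad W_k\ge1. \tag{3.3}$$

We begin with a weighted trapezoid inequality. It is an elementary bound on the symmetry coefficient of a Bregman distance in the sense of [2], and we claim no novelty for it.

**Lemma 3.1** *Let $h$ satisfy (3.2) on an interval, and put $\theta=1/(1+\kappa)$. Then, for $s<t$ in that interval,*

$$h(t)-h(s)\ge(t-s)\big[\theta h'(t)+(1-\theta)h'(s)\big]. \tag{3.4}$$

**Proof.** Let $\ell=t-s$. Estimating $h(t-\theta\ell)$ from both ends by (3.2), we get

$$h(s)+(1-\theta)\ell h'(s)+\tfrac12(1-\theta)^2\ell^2\le h(t-\theta\ell)\le h(t)-\theta\ell h'(t)+\tfrac12\kappa^2\theta^2\ell^2.$$

The quadratic terms cancel because $\kappa\theta=1-\theta$. □

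**Lemma 3.2** *Uniformly in $\alpha\in[0,1]$,*

$$\Delta_k(\alpha)/\|e^k\|_A^2=V_k-h_k(1-\alpha)-\sigma\alpha W_k+o(1). \tag{3.5}$$

*Suppose further that $\sigma\le1/2$. Then $\alpha_k\ge\underline\alpha:=\beta/(2\kappa^2)$ for all large $k$. For large damped $k$, with $\lambda_k=1-\alpha_k$, we have*

$$V_k\le\sigma W_k+o(1),\qquad \tfrac12\le V_k\le\kappa^2,\qquad 1\le W_k\le2\kappa^2, \tag{3.6}$$

$$V_{k+1}=\frac{h_k(\lambda_k)}{\lambda_k^2}+o(1),\qquad W_{k+1}=\frac{h_k'(\lambda_k)}{\lambda_k}+o(1). \tag{3.7}$$

**Proof.** We have $d^k=w^k-e^k$ and $x^k+\alpha d^k=x^*+(1-\alpha)e^k+\alpha w^k$. On the ball $\|y-x^*\|\le2\|e^k\|$ we have $\nabla\bar f(y)=q+O(\|e^k\|)$. So (3.1) gives, uniformly on this ball,

$$\langle\nabla\bar f(y),w^k\rangle=o(\|e^k\|^2). \tag{3.8}$$

Consequently,

$$\bar f(x^k+\alpha d^k)=(h_k(1-\alpha)+o(1))\|e^k\|_A^2,\qquad \langle\nabla\bar f(x^k),d^k\rangle=(-W_k+o(1))\|e^k\|_A^2. \tag{3.9}$$

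Together with (2.10), this proves (3.5).

Let $\sigma\le1/2$, and let $\alpha$ be the largest power of $\beta$ not exceeding $1/(2\kappa^2)$. By (3.2) and (3.3),

$$V_k-h_k(1-\alpha)-\sigma\alpha W_k\ge(1-\sigma)\alpha W_k-\tfrac12\kappa^2\alpha^2\ge\alpha/4.$$

Thus $\alpha_k\ge\alpha\ge\underline\alpha$ for large $k$.

If $k$ is damped, then $\Delta_k(1)<0$, which gives the first inequality in (3.6). Combining it with (3.3) yields $W_k\le\kappa^2+o(1)$ and $V_k\le\kappa^2/2+o(1)$. The rest of (3.6) follows.

Finally, $e^{k+1}=\lambda_ke^k+\alpha_kw^k$. Using (3.1), (3.8) and the Lipschitz continuity of $\nabla\bar f$, we obtain

$$\|e^{k+1}\|_A=(\lambda_k+o(1))\|e^k\|_A,\qquad \langle\nabla\bar f(x^{k+1}),e^{k+1}\rangle=(\lambda_kh_k'(\lambda_k)+o(1))\|e^k\|_A^2. \tag{3.10}$$

For damped $k$ we have $\lambda_k\ge1-\beta$, and the numbers $h_k(\lambda_k)\in[0,V_k]$ and $h_k'(\lambda_k)\in[0,W_k]$ are bounded. Hence (3.9) and (3.10) imply (3.7). □

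The first theorem concerns acceptance of all unit steps. Case (b) is the counterpart for ANEW of Facchinei's result [3].

**Theorem 3.1** *Suppose that Assumption 2.1 and one of the following conditions hold:*

*(a) $\sigma<\sigma_1$;*

*(b) $\sigma<1/2$, and $\mathrm{Proj}_{S,G}$ is directionally differentiable at $x^*-G^{-1}F(x^*)$.*

*Then $\alpha_k=1$ for all large $k$. The convergence is Q-superlinear, and it is Q-quadratic if $F'$ is Lipschitz continuous near $x^*$.*

**Proof.** By (3.5), unit steps are eventually accepted if $\liminf(V_k-\sigma W_k)>0$. The rates then follow from (2.9).

In case (a), Lemma 3.1 on $[0,1]$ and $c_k\ge0$ give $V_k\ge\sigma_1W_k$. Hence $V_k-\sigma W_k\ge\sigma_1-\sigma$.

In case (b), the mapping $\nabla\psi$ in (2.8) is Lipschitz continuous, vanishes at $0$, and is directionally differentiable there. By compactness of the unit sphere, $\nabla\psi(u)=\Pi(u)+o(\|u\|)$ with $\Pi$ positively homogeneous. Thus $\nabla\psi(tu)=t\nabla\psi(u)+o(\|u\|)$ uniformly in $t\in[0,1]$. It follows from (2.7) that

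$$h_k'(t)=c_k+t(W_k-c_k)+o(1)$$

uniformly in $t$. Integration gives $V_k=(c_k+W_k)/2+o(1)$, so $V_k-\sigma W_k\ge1/2-\sigma+o(1)$. □

**Remark 3.1** The projection onto a semialgebraic closed convex set is directionally differentiable everywhere. Indeed, its difference quotients along a ray are bounded semialgebraic functions of one variable, and so have limits. Case (b) therefore covers all sets defined by finitely many linear, second-order cone and semidefinite constraints. No constraint qualification or strict complementarity is needed. □

The next theorem is our main convergence result. Its proof shows that, while unit steps keep being rejected, the ratio $V_k$ of the gap to the squared error decreases geometrically. Since $V_k\ge1/2$, the rejections must stop.

**Theorem 3.2** *Suppose that Assumption 2.1 holds and that $\delta:=\sigma_2-\sigma>0$. Put*

$$m=\left\lfloor1+\frac{2\kappa^2\log(2\kappa^2)}{\beta\delta}\right\rfloor. \tag{3.11}$$

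*Then, from some index on, at most $m$ consecutive indices are damped. Consequently,*

$$\|x^{k+m+1}-x^*\|=o(\|x^k-x^*\|), \tag{3.12}$$

*and the convergence is R-superlinear. If $F'$ is Lipschitz continuous near $x^*$, the right-hand side of (3.12) can be replaced by $O(\|x^k-x^*\|^2)$. If in addition to $\delta>0$ we have $\sigma<\beta$, all these assertions also hold with*

$$m=\left\lfloor1+\frac{2\log(2\kappa^2)}{\log(\beta/\sigma)}\left(1+\frac1{(1-\beta)\delta}\right)\right\rfloor. \tag{3.13}$$

**Proof.** Let $k$ be large, suppose that $k$ and $k+1$ are both damped, and write $\alpha=\alpha_k$ and $\lambda=1-\alpha$. Lemma 3.1 on $[\lambda,1]$ and (3.7) give

$$V_k-\lambda^2V_{k+1}\ge\alpha\big[\theta W_k+(1-\theta)\lambda W_{k+1}\big]+o(1).$$

Multiply by $\sigma$ and use the first inequality of (3.6) at both $k$ and $k+1$. This yields

$$DV_{k+1}\le(\sigma-\alpha\theta)V_k+o(1),\qquad D:=\sigma\lambda^2+\alpha\lambda(1-\theta).$$

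Here $\sigma(1-\beta)^2\le D\le\lambda$. Since $\alpha\le\beta$, we have $\Sigma(\alpha,\kappa)\ge\sigma_2$, and therefore

$$D-(\sigma-\alpha\theta)=\alpha(1+\lambda)\big(\Sigma(\alpha,\kappa)-\sigma\big)\ge2\alpha\delta D.$$

Hence $V_{k+1}\le(1-2\delta\alpha_k)V_k+o(1)$. As $\alpha_kV_k\ge\underline\alpha/2$, the error term can be absorbed for large $k$, and

$$V_{k+1}\le\exp(-\delta\alpha_k)V_k.$$

Now suppose that $k,k+1,\dots,k+l$ are all damped. By (3.6),

$$\sum_{i=k}^{k+l-1}\alpha_i\le\frac1\delta\log\frac{V_k}{V_{k+l}}\le\frac{\log(2\kappa^2)}\delta. \tag{3.14}$$

Since $\alpha_i\ge\underline\alpha$, the length $l+1$ is at most the number in (3.11).

Suppose next that $\sigma<\beta$. At a damped index $i$, the trial step $\alpha_i/\beta\le1$ was rejected. Convexity and monotonicity of $h_i$, together with (3.5), give

$$\alpha_ih_i'(\lambda_i)\le V_i-h_i(\lambda_i)\le V_i-h_i(1-\alpha_i/\beta)\le\frac\sigma\beta\alpha_iW_i+o(1).$$

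Divide by $\alpha_i\lambda_i$, and use (3.7), $W_i\ge1$ and $1/\lambda_i\le\exp(\alpha_i/(1-\beta))$. For large $i$ we obtain

$$W_{i+1}\le\sqrt{\sigma/\beta}\,\exp\Big(\frac{\alpha_i}{1-\beta}\Big)W_i.$$

Multiplying over $i=k,\dots,k+l-1$ and using (3.6) and (3.14), we get

$$\frac1{2\kappa^2}\le\Big(\frac\sigma\beta\Big)^{l/2}\exp\Big(\frac{\log(2\kappa^2)}{(1-\beta)\delta}\Big).$$

Thus $l+1$ is at most the number in (3.13).

By (3.1), $\|e^k\|$ is eventually nonincreasing. For large $k$, some $j\in\{k,\dots,k+m\}$ has $\alpha_j=1$, and then $\|e^{k+m+1}\|\le\|w^j\|$ and $\|e^j\|\le\|e^k\|$. The asserted rates follow from (2.9). □

**Remark 3.2** We have

$$\sigma_2=\frac{1-\beta}{2-\beta}+\frac{\beta}{(2-\beta)(1+\kappa)}. \tag{3.15}$$

Thus (1.3) implies $\sigma<\sigma_2$ for every problem. For fixed parameters with $\sigma<\min\{\beta,(1-\beta)/(2-\beta)\}$, the bound (3.13) is $O(\log(2\kappa))$. □

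We close this section with a restriction on sequences along which the unit step is rejected forever.

**Lemma 3.3** *Let $\sigma\le1/2$. If all large $k$ are damped, then $\langle F(x^*),x^k-x^*\rangle=0$ for all large $k$.*

**Proof.** By (3.1), $\langle q,e^{k+1}\rangle\ge\lambda_k\langle q,e^k\rangle$. Using (3.10) and $1-\beta\le\lambda_k\le1-\underline\alpha$, we get $c_{k+1}\ge(1+\underline\alpha/2)c_k$ for large $k$. On the other hand, $0\le c_k\le V_k\le\kappa^2$. Hence $c_k=0$ for large $k$. □

## 4. Counterexamples

In this section, we show that neither threshold can be increased, even if a null set of starting points is disregarded. The constraint sets have curvature that oscillates on geometrically shrinking scales. This device comes from the examples of nondifferentiable projections of Shapiro [8] and of Akmal, Nam and Veerman [1]. To obtain linear convergence, we match the ratio of the scales to the backtracking factor.

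Fix $1<\nu<\kappa$ and $0<\rho<1$, and put $\tau=1-(1-\rho)/(1+\nu)$. Define $b$ on $(0,\infty)$ by

$$b(t)=\kappa/\nu\ \text{ on }(\rho,\tau],\qquad b(t)=\kappa\nu\ \text{ on }(\tau,1],\qquad b(\rho t)=b(t).$$

Both values of $b$ lie in $(1,\kappa^2)$. Let $h(t)=\int_0^t(t-s)b(s)\,ds$ for $t\ge0$. Then

$$h(\rho t)=\rho^2h(t),\qquad h'(\rho t)=\rho h'(t),\qquad h'(t)\ge t. \tag{4.1}$$

**Lemma 4.1** *For all $t>0$ we have $h(t)\ge\Sigma(1-\rho,\nu)\,t\,h'(t)$. Equality holds at $t=1$.*

**Proof.** The function $(\nu/\kappa)h$ satisfies (3.2) with $\nu$ in place of $\kappa$. Lemma 3.1 on $[\rho t,t]$ and (4.1) give

$$(1-\rho^2)h(t)\ge(1-\rho)\frac{1+\nu\rho}{1+\nu}\,t\,h'(t),$$

which is the asserted inequality. For $t=1$, the intermediate point in the proof of Lemma 3.1 is $\tau$. Both estimates in that proof are then equalities, by the choice of $b$. □

We next realize $h$, up to a constant factor, as the leading term of a gap function. Let $g\in(0,1)$ solve $g(2-g)=\kappa^{-2}$, and define $\chi$ on $[0,\infty)$ by

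$$\chi((1-g)s)=(2-g)\big(h(s)-\tfrac12s^2\big). \tag{4.2}$$

Then $\chi(0)=\chi'(0)=0$, and

$$\chi''((1-g)s)=\frac{b(s)-1}{g(\kappa^2-1)}\quad\text{almost everywhere}.$$

So $\chi''$ takes two values, both in $(0,1/g)$. For $\eta\ge0$, the conjugate $\chi^*(\eta)=\max_{u\ge0}\{u\eta-\chi(u)\}$ has derivative $(\chi')^{-1}$, whose two slopes exceed $g$. Put

$$\phi(\eta)=\chi^*(\eta)-\tfrac g2\eta^2\quad(\eta\ge0),\qquad\phi(\eta)=0\quad(\eta<0).$$

This function is convex and nonnegative, its derivative is Lipschitz continuous, and $\phi(0)=\phi'(0)=0$.

Choose $a\in(0,1/4]$ with $\phi(a)<1$, and a $C^\infty$ function $p$ on $\Re$ with $p(s)=s/(1-s)$ for $|s|\le1/2$. Our problem is

$$S=\{(s,z)\in\Re^2\mid |s|\le a,\ \phi(-s)\le z\le1\},\qquad F(s,z)=(p(s),\,1+z),\qquad G=gI. \tag{4.3}$$

Assumption 2.1 holds with $\mu=16/25$. We have $x^*=0$, $q=(0,1)$, $J=I$ and $A=(2-g)I$, so the condition number is $\kappa$.

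**Lemma 4.2** *For problem (4.3), $N(s,z)=(s^2,0)$ for all $(s,z)\in S$. If $x^k=(s,0)$ with $s>0$, then as $s\to0$, uniformly in $\alpha\in[0,1]$,*

$$\Delta_k(\alpha)=(2-g)\big[h(s)-h((1-\alpha)s)-\sigma\alpha s\,h'(s)\big]+O(s^3). \tag{4.4}$$

**Proof.** Since $p(s)+p'(s)(s^2-s)=0$, the linearization of $F$ at $(s,z)$ takes the value $(0,1)$ at $(s^2,0)\in S$. As $S$ lies in the upper half-plane, this point solves (1.2).

Let $x=(s,0)$ with $s>0$ small. The maximizer in (2.1) has the form $H(x)=(-\eta,\phi(\eta))$. With $u=p(s)-gs=(1-g)s+O(s^2)>0$, we get

$$f(s,0)=p(s)s-\tfrac g2s^2+\max_{|\eta|\le a}\Big\{u\eta-\tfrac g2\eta^2-\phi(\eta)-\tfrac g2\phi(\eta)^2\Big\}.$$

The maximizing $\eta$ lies in $(0,u/g]$ and satisfies

$$(\chi^*)'(\eta)=u-g\phi(\eta)\phi'(\eta)=u+O(s^3).$$

Hence $\eta=\chi'((1-g)s)+O(s^2)$. The maximum is at most $\chi(u)$, and evaluation at $\chi'(u)$ shows that it is at least $\chi(u)-O(s^4)$. By (4.2) and (2.2),

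$$f(s,0)=(2-g)h(s)+O(s^3),$$

$$\frac{\partial f}{\partial s}(s,0)=p(s)+(p'(s)-g)(s+\eta)=(2-g)h'(s)+O(s^2).$$

Substituting these expansions and $d^k=(s^2-s,0)$ into (2.4) gives (4.4). □

The mechanism of the next theorem can be seen in the phase $\log_\rho s$ modulo one. A unit step doubles the phase, so almost every sequence reaches an interval of phases where the unit step is rejected. If $\rho=1-\beta$, a step of length $\beta$ nearly preserves the phase, and the sequence is trapped.

**Theorem 4.1** *Let $\kappa>1$, $0<\beta<1$ and $0<\sigma\le1/2$.*

*(a) If $\sigma>\sigma_1$, then $\rho$ and $\nu$ can be chosen so that, for almost every $x^0\in S$, ANEW applied to (4.3) has infinitely many damped indices and*

$$\limsup_{k\to\infty}\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}\ge1-\beta.$$

*(b) If $\sigma>\sigma_2$, then $\rho$ and $\nu$ can be chosen so that, for almost every $x^0\in S$, the sequence is infinite, $\alpha_k=\beta$ for all large $k$, and*

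$$\lim_{k\to\infty}\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}=1-\beta.$$

**Proof.** In case (a), take $\rho$ near $0$ and $\nu$ near $\kappa$, so that $\Sigma(1-\rho,\nu)<\sigma$. In case (b), take $\rho=1-\beta$. Since $\Sigma(\beta,\cdot)$ maps $(1,\kappa)$ onto $(\sigma_2,1/2)$, we can choose $\nu$ such that

$$\frac\sigma{2-\beta}<\Sigma(\beta,\nu)<\sigma. \tag{4.5}$$

In both cases, put

$$P(s)=\frac{h(s)-\sigma s\,h'(s)}{s^2}\qquad(s>0).$$

Then $P(\rho s)=P(s)$, and $P$ is a Lipschitz continuous function of $\log s$. By Lemma 4.1, $P(1)<0$. By (4.4), at $x^k=(s,0)$,

$$\Delta_k(1)=(2-g)s^2\big(P(s)+O(s)\big). \tag{4.6}$$

*Reduction to one variable.* Write $x^k=(s_k,z_k)$. By Lemma 4.2,

$$s_{k+1}=T_{\alpha_k}(s_k),\qquad z_{k+1}=(1-\alpha_k)z_k,\qquad\text{where }T_\alpha(s)=(1-\alpha)s+\alpha s^2.$$

The finite compositions of the maps $T_\alpha$, $\alpha\in\{1,\beta,\beta^2,\dots\}$, form a countable family of nonconstant polynomials. Preimages of null sets under such polynomials are null. Hence:

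$(*)$ *If $E\subset\Re$ is null, the values $s_0$ that some such composition maps into $E$ form a null set.*

After discarding a null set of starting points, we may thus assume that $z_0>0$ and that $s_k\ne0$ for all $k$. The sequence is then infinite. If all indices were damped, we would have $\langle q,x^k\rangle=z_k>0$ for all $k$, contrary to Lemma 3.3. So a unit step occurs, and from then on $z_k=0$, $s_k>0$ and $s_k\to0$. By $(*)$, it suffices to prove the assertions for $x^0=(s_0,0)$ and almost every $s_0\in(0,\varepsilon)$, where $\varepsilon>0$ is as small as we please.

*Infinitely many indices are damped.* If all steps from $s_0$ are unit steps, then $\log_\rho s_k=2^k\log_\rho s_0$. By Borel's theorem that almost every real number is normal in base two, these numbers are dense modulo one for almost every $s_0$. For such $s_0$, we have $P(s_k)\to P(1)<0$ along a subsequence, and (4.6) shows that a unit step is rejected. Thus the starting values with only unit steps form a null set. By $(*)$, so do those with only finitely many damped indices. This holds for both choices of parameters. Since $s_{k+1}\ge(1-\beta)s_k$ at a damped index, (a) is proved.

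*In case (b), only the steps $1$ and $\beta$ occur.* By (4.1) and Lemma 4.1, the bracket in (4.4) for $\alpha=\beta$ is

$$\beta\big[(2-\beta)h(s)-\sigma s\,h'(s)\big]\ge\beta\big[(2-\beta)\Sigma(\beta,\nu)-\sigma\big]s^2.$$

The coefficient on the right is positive by (4.5). Hence $\alpha_k\in\{1,\beta\}$ for all $k$ if $\varepsilon$ is small.

*In case (b), there are finitely many returns to the unit step.* Suppose that $\alpha_k=\beta$ and $\alpha_{k+1}=1$. By (4.6), $P(s_k)\le O(s_k)$ and $P(s_{k+1})\ge-O(s_k)$. Moreover, $s_{k+1}=\rho s_k(1+\beta s_k/\rho)$, so $P(s_{k+1})=P(s_k)+O(s_k)$. Thus, with a constant $C$ that depends only on the problem and the parameters,

$$s_k\in Z:=\{s\in(0,1]\mid |P(s)|\le Cs\}.$$

We show that, for almost every $s_0$, the sequence visits $Z$ only finitely often.

Let $M(E)=\int_E ds/s$. On each of $[\rho,\tau]$ and $[\tau,1]$, the function $s^2P(s)$ is a polynomial of degree at most two. Neither polynomial vanishes identically, because $P(\rho)=P(1)<0$. Therefore

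$$M\{s\in[\rho,1]\mid |P(s)|\le\xi\}=O(\sqrt\xi).$$

Both $M$ and $P$ are invariant under multiplication by $\rho$, so $M(Z\cap(\rho^{j+1},\rho^j])=O(\rho^{j/2})$. Summing over $j$ gives a constant $C'$ with

$$M(Z\cap(0,t])\le C'\sqrt t\qquad(0<t\le1). \tag{4.7}$$

Take $\varepsilon$ so small that $\gamma:=\sqrt\varepsilon+\sqrt{\rho+\beta\varepsilon}<1$. On $(0,\varepsilon)$ we have $T_1(s)\le\varepsilon s$ and $T_\beta(s)\le(\rho+\beta\varepsilon)s$. Both maps are increasing there and satisfy $sT_\alpha'(s)/T_\alpha(s)\ge1$, so taking preimages in $(0,\varepsilon)$ does not increase $M$. A composition of $j$ copies of $T_1$ and $k-j$ copies of $T_\beta$, in any order, maps $(0,\varepsilon)$ into $(0,\varepsilon^j(\rho+\beta\varepsilon)^{k-j}]$. By (4.7),

$$M\{s_0\in(0,\varepsilon)\mid s_k\in Z\}\le C'\sum_{j=0}^k\binom kj\varepsilon^{j/2}(\rho+\beta\varepsilon)^{(k-j)/2}=C'\gamma^k.$$

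These bounds are summable. By the Borel–Cantelli lemma, for almost every $s_0$, a step $\beta$ is followed by a unit step only finitely often.

We have already shown that almost every sequence has infinitely many damped indices. It follows that $\alpha_k=\beta$ for all large $k$. Then $s_{k+1}/s_k=1-\beta+\beta s_k\to1-\beta$, which proves (b). □

We can now answer the question posed in the introduction.

**Corollary 4.1** *Let $\beta,\sigma\in(0,1)$. ANEW converges R-superlinearly for every problem satisfying Assumption 2.1 and every $x^0\in S$ if and only if*

$$\sigma\le\frac{1-\beta}{2-\beta}.$$

*If this inequality fails, there is such a problem with $n\le2$ and $F\in C^\infty$ on which the convergence is only linear from almost every starting point.*

**Proof.** Sufficiency follows from Theorem 3.2 and (3.15). If $(1-\beta)/(2-\beta)<\sigma\le1/2$, then (3.15) gives $\sigma>\sigma_2$ for large $\kappa$, and Theorem 4.1(b) applies. If $\sigma>1/2$, take $S=\Re$, $F(x)=x$ and $G=1$. Then $f(x)=x^2/2$, and (2.4) reads $\alpha\le2(1-\sigma)$. The step size is thus a constant less than one for every $x^0\neq0$. □

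The same results hold for unconstrained minimization, without any semismoothness assumption.

**Corollary 4.2** *Let $\Phi$ be $\mu$-strongly convex with $L$-Lipschitz gradient in a neighborhood of its minimizer $x^*$. Define $\sigma_1$ and $\sigma_2$ by (1.4) with $\kappa=\sqrt{L/\mu}$. Let $x^{k+1}=x^k+\alpha_kd^k$, where $\alpha_k$ is given by Step 2 with $\Phi$ in place of $f$. Suppose that $x^k\ne x^*$, $x^k\to x^*$ and*

$$\|x^k+d^k-x^*\|=o(\|x^k-x^*\|).$$

*If $\sigma<\sigma_1$, then $\alpha_k=1$ for all large $k$. If $\sigma<\sigma_2$, and in particular under (1.3), then (3.12) holds with $m$ as in Theorem 3.2. For $L>\mu$, neither threshold can be increased within this class of functions and directions.*

**Proof.** Put $f=\bar f=\Phi-\Phi(x^*)$, $A=\mu I$, $q=0$ and $w^k=x^k+d^k-x^*$. Near $x^*$, the gradient is Lipschitz continuous, and (2.6), (2.10) and (3.1) hold. The proofs of Lemma 3.2, of unit step acceptance in Theorem 3.1(a), and of (3.12) use nothing else.

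For sharpness, take $\Phi(s)=\mu h(|s|)$, $d^k=s_k^2-s_k$ and small $s_0>0$. Then (4.4) holds with $\mu$ in place of $2-g$, and the one-variable part of the proof of Theorem 4.1 applies unchanged. □

## 5. Concluding Remarks

We have determined the parameters for which the Armijo rule on the regularized gap function guarantees R-superlinear convergence of Newton's method under Assumption 2.1. The additional acceptance test of [10] is not needed for this purpose when $\sigma\le(1-\beta)/(2-\beta)$. On semialgebraic sets, any $\sigma<1/2$ even gives Q-superlinear convergence without it. On general convex sets, however, no fixed pair $(\sigma,\beta)$ guarantees Q-superlinear convergence of the plain rule, because $\sigma_1\to0$ as $\kappa\to\infty$. In this sense, modifications such as those of [9, 10] are necessary.

Two questions remain. For a fixed condition number, we have not decided the borderline cases $\sigma=\sigma_1$ and $\sigma=\sigma_2$, although Corollary 4.1 includes its endpoint. Also, the set in Theorem 4.1(b) is tuned to $\beta$. For $\sigma<1/2$, we do not know whether a single problem can force linear convergence from almost every starting point for a whole interval of backtracking factors.

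## References

[1] S.S. Akmal, N.M. Nam and J.J.P. Veerman: On a convex set with nondifferentiable metric projection. *Optimization Letters*, **9** (2015), 1039–1052.

[2] H.H. Bauschke, J. Bolte and M. Teboulle: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Mathematics of Operations Research*, **42** (2017), 330–348.

[3] F. Facchinei: Minimization of SC¹ functions and the Maratos effect. *Operations Research Letters*, **17** (1995), 131–137.

[4] M. Fukushima: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. *Mathematical Programming*, **53** (1992), 99–110.

[5] P.D. Khanh, B.S. Mordukhovich, V.T. Phat and D.B. Tran: Globally convergent coderivative-based generalized Newton methods in nonsmooth optimization. *Mathematical Programming*, **205** (2024), 373–429. See Lemma 3.6 and Theorem 3.8 of arXiv:2109.02093.

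[6] C.-p. Lee and S.J. Wright: Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470 (2026).

[7] B.S. Mordukhovich and M.E. Sarabi: Generalized Newton algorithms for tilt-stable minimizers in nonsmooth optimization. *SIAM Journal on Optimization*, **31** (2021), 1184–1214. See Proposition 5.8 of arXiv:2004.02345.

[8] A. Shapiro: Directionally nondifferentiable metric projection. *Journal of Optimization Theory and Applications*, **81** (1994), 203–204.

[9] K. Taji: A note on globally convergent Newton method for strongly monotone variational inequalities. *Journal of the Operations Research Society of Japan*, **51** (2008), 310–316.

[10] K. Taji, M. Fukushima and T. Ibaraki: A globally convergent Newton method for solving strongly monotone variational inequalities. *Mathematical Programming*, **58** (1993), 369–383.
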